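# Generic Loss of the Palais–Smale Condition under Uniformly Smooth Regularization in Infinite Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasry and Lions asked whether their regularization preserves the Palais–Smale condition. In an infinite dimensional Hilbert space it does not, and neither does any other process whose approximations converge uniformly, and have uniformly continuous gradients, on bounded sets. Among the $C^k$ functions satisfying the condition ($1\le k\le\infty$), those having such approximations which also satisfy it are nowhere dense for uniform convergence. The Lasry–Lions formula itself already fails for functions with uniformly continuous gradient. For these a modified process preserves the condition and the critical set, provided the set of critical values has empty interior.

---

Let $E$ be an infinite dimensional real Hilbert space. The regularization of Lasry and Lions [15] replaces a function $f$ on $E$ by

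$$f_{\lambda,\mu}=-(-f_\lambda)_\mu,\qquad\text{where}\quad f_\lambda(x)=\inf_{w\in E}\Big[f(w)+\frac{|w-x|^2}{2\lambda}\Big],\quad 0<\mu<\lambda. \tag{1}$$

Under a growth condition this function has a Lipschitz gradient, and it has the infimum and the symmetries of $f$. To use it in critical point theory one would also like it to inherit the Palais–Smale condition:

(C) each sequence $(x_n)$ with $\nabla f(x_n)\to0$ has a cluster point.

Bougeard, Penot and Pommellet [5, Theorem 3.10] gave a partial answer to this question of Lasry and Lions. If $f$ is quadratically minorized and becomes convex near each point after a multiple of $|\cdot|^2$ is added, then $f_\lambda$ inherits (C) on a certain open set. If one multiple serves everywhere and $\lambda$ is small, this set is $E$ and $f_{\lambda,\mu}=f_{\lambda-\mu}$ (see also [1, 10]). We know of no answer for general $f$.

We show that the answer is negative, and that no change of formula can repair it. There is a Lipschitz $C^\infty$ function $P$, linear outside the unit ball and with $\inf|\nabla P|>0$, such that *every* function which is close enough to $P$ on that ball, and has a uniformly continuous gradient there, violates (C) (Theorem 3.2). A small copy of $P$ can be inserted at any regular point of any $C^1$ function. The failure is therefore generic (Theorem 3.3 and Corollary 3.4).

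Uniformity is the source of the difficulty. In separable spaces, Moulis [16] approximates $C^1$ functions, together with their gradients, by $C^\infty$ functions, and continuous functions can be approximated by $C^\infty$ functions without critical points [2, 3]. These results give no modulus of continuity for the gradient. The obstructions of Nemirovskii and Semenov [17] and Vanderwerff [20] concern uniformly continuous second derivatives. At the first order, (1) shows that approximation alone meets no obstruction. Ours is topological, and uses the classical covering argument of Lusternik and Schnirelmann (see [18]).

Section 1 deals with formula (1) and shows that no concave modulus of continuity of $\nabla f$ weaker than a Lipschitz one can replace the convexity assumption of [5]. Section 2 contains the main construction and Section 3 the main theorems. In Section 4 we preserve (C) by another process, under a uniform version of (C) and an assumption on the critical values.

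We write $(x\mid y)$ for the inner product, $B(x,r)$ for an open ball and $d(x,A)$ for the distance to a set. A function is *uniformly smooth* on a set if it has a uniformly continuous Fréchet gradient there. It *violates* (C) *in a ball* if the ball contains a sequence without cluster point along which the gradient tends to $0$. A uniformly smooth function on a ball is bounded. Such a sequence therefore also contradicts the weaker forms of (C) in which $(x_n)$ or $(f(x_n))$ is assumed bounded.

## 1. The Lasry–Lions Formula and Its Limits

For a locally Lipschitz $f$ we denote by $f^\circ(x;v)$ and $\partial f(x)$ the directional derivative and the subdifferential of Clarke [7]. Following Goldstein [13], $\partial_rf(x)$ is the closed convex hull of the sets $\partial f(x')$, $x'\in B(x,r)$. We first collect some standard facts.

**1.1. Lemma.** *Suppose $|f|\le b+\frac12c|\cdot|^2$ and $0<\mu<\lambda<c^{-1}$. Then $f_{\lambda,\mu}$ has a Lipschitz gradient, and for all $x,h\in E$*

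$$f_\lambda(x)\le f_{\lambda,\mu}(x)\le\tfrac12\big(f(x+h)+f(x-h)\big)+\frac{|h|^2}{2\lambda}. \tag{2}$$

*If $f$ is $L$-Lipschitz, then $|f_{\lambda,\mu}-f|\le\frac12\lambda L^2$, and $\nabla f_{\lambda,\mu}(x)\in\partial_rf(x)$ for $r>4\lambda L$.*

*Proof.* The first assertion is [5, Theorem 2.6], and the left inequality in (2) is immediate. For the right one, bound $f_\lambda(z)$ by the mean of the values at $w=x\pm h$, and subtract $|z-x|^2/2\mu$.

If $f$ is $L$-Lipschitz, then $f_\lambda\ge f-\frac12\lambda L^2$ and

$$f_{\lambda,\mu}(x)=\sup_{|z|\le2\mu L}\ \inf_{|w|\le2\lambda L}\Big[f(x+z+w)+\frac{|w|^2}{2\lambda}-\frac{|z|^2}{2\mu}\Big].$$

Suppose $(\xi\mid v)\le a$ for all $\xi\in\partial_rf(x)$. The mean value theorem of [7] and this formula give $f_{\lambda,\mu}(x+tv)\le f_{\lambda,\mu}(x)+ta$ for small $t>0$. The last assertion follows by separation. ∎

**1.2. Theorem.** *Let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\to0_+$. There are $c,\lambda_0>0$ and a differentiable $f:E\to\mathbb R$ such that*

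$$\tfrac14|x|^2\le f(x)\le|x|^2,\qquad|\nabla f(x)|\ge c|x|,\qquad|\nabla f(x)-\nabla f(x')|\le|x-x'|+\omega(|x-x'|),$$

*so that $f$ satisfies* (C), *while $f_{\lambda,\mu}$ violates* (C) *in a ball whenever $0<\mu<\lambda\le\lambda_0$.*

*Proof.* Let $e$ be a unit vector. Using radial cutoffs, take a $C^\infty$ vector field with bounded derivatives which equals $e-\xi$ for $|\xi|\le1$, equals $-e+(e\mid\xi)\xi/|\xi|^2$ for $\frac32\le|\xi|\le\frac52$, and vanishes for $|\xi|\ge3$. Its flow $\Psi_t$ contracts the closed unit ball to $e$. On a sphere of radius $s\in[\frac32,\frac52]$, the quantity $\tau=(e\mid\xi)/s$ evolves by $\dot\tau=-(1-\tau^2)/s$.

Hence for a large fixed $T$ the function $Q=(e\mid\Psi_T(\cdot))$ satisfies

$$Q(\xi)\ge\tfrac12\ \text{ if }|\xi|\le1,\qquad Q(\xi)\le0\ \text{ if }\tfrac32\le|\xi|\le\tfrac52\text{ and }d(\xi,\mathbb Re)\ge\tfrac18. \tag{3}$$

Moreover $|\nabla Q|\ge c_0>0$ and $|Q(\xi)|\le\max(3,|\xi|)$. The function $W=Q-(e\mid\cdot)$ vanishes outside $B(0,3)$, with $|W|\le6$ and $|\nabla W(\xi)-\nabla W(\xi')|\le C_0\min(1,|\xi-\xi'|)$.

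Let $Q_j,W_j$ correspond to the vectors $e_j$ of an orthonormal sequence. Fix $k_0\ge7$ with $3\cdot2^{-k_0}\le c_0/2$. For $k\ge k_0$ choose $m_k>0$ so small that $m_{k+1}\le m_k/4$ and $\omega(r_k)\ge2C_0m_k$, where $r_k=2^{-k}m_k$. Set

$$f(x)=\tfrac12|x|^2+\sum_{k,j}m_kr_kW_j\Big(\frac{x-m_ke_j}{r_k}\Big).$$

The terms are supported in the disjoint balls $B(m_ke_j,m_k/4)$. Each is at most $\frac14|x|^2$ in absolute value. By concavity, the gradient of each has modulus $\omega/2$. This gives the first and third estimates.

For $x=m_ke_j+r_k\xi$ in one of these balls,

$$f(x)=\tfrac12m_k^2+m_kr_k\big(Q_j(\xi)+2^{-k-1}|\xi|^2\big). \tag{4}$$

Thus $|\nabla f(x)|\ge c_0m_k/2$ when $|\xi|\le3$. Elsewhere $\nabla f(x)=x$, and the second estimate follows.

Let $\lambda\le\lambda_0=2^{-k_0-3}$, and choose $k\ge k_0$ with $\nu=2^k\lambda\in[\frac1{16},\frac18]$. Write $m,r,a$ for $m_k,r_k,m_ke_j$. Then $|x-a|^2/2\lambda=mr|\xi|^2/2\nu$, and $Q_j(\xi)+|\xi|^2/2\nu\ge\frac12$ for all $\xi$. Outside $B(a,m/4)$ we have $f\ge0$ and $|x-a|^2/2\lambda\ge m^2$. Therefore

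$$f_{\lambda,\mu}(a)\ge f_\lambda(a)\ge\tfrac12m^2+\tfrac12mr.$$

If $|\xi|=2$, take $h$ orthogonal to $e_j$ and $\xi$, with $|h|=r/8$. By (2), (3) and (4),

$$f_{\lambda,\mu}(a+r\xi)\le\tfrac12m^2+\tfrac14mr.$$

Ekeland's principle [9], applied to $-f_{\lambda,\mu}$ on the closed ball, now gives $x_j\in B(me_j,2r)$ with $|\nabla f_{\lambda,\mu}(x_j)|\le1/j$. This sequence has no cluster point. ∎

Section 4 will show that another process succeeds for this $f$. To defeat all processes we need a different idea.

## 2. A Construction on Projective Spaces

We embed a cylinder over the projective space of dimension $N$ so that its top has unit size, while its bottom is magnified about $\sqrt N$ times. Each point can descend from top to bottom along a segment of length one, but these descents are not equicontinuous in $N$. We then extend the height on the cylinder to the ambient space, by a formula of infimal convolution type, without creating small gradients.

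Fix $\kappa=1/300$ and an integer $N\ge1$. Let $M$ be the space of symmetric matrices of order $N+1$ with the Hilbert–Schmidt norm, and let

$$Y=Y_N=\{e\otimes e:e\in S^N\}\subset M.$$

This is a projective space, doubly covered by $S^N$. Its angular distance is $\angle(e\otimes e,e'\otimes e')=\arccos|(e\mid e')|$. Let $Z=(\mathbb R^{N+1})^{\otimes2N}$, and let $\Gamma:Y\to Z$ be the Veronese mapping $\Gamma(e\otimes e)=e^{\otimes2N}$. Then

$$(\Gamma(a)\mid\Gamma(a'))=\cos^{2N}\angle(a,a'). \tag{5}$$

If $y\in M$ and $d(y,Y)<\frac14$, one eigenvalue of $y$ exceeds $\frac34$ and the others are less than $\frac14$. So $y$ has a unique nearest point $\rho(y)\in Y$, the projection on its top eigenvector. The mapping $\rho$ is smooth and is constant on the segment $[y,\rho(y)]$. By the perturbation formula for a simple eigenvector, the angular speed of $\rho(y)$ is at most twice the speed of $y$.

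For such $y$, and for $z\in Z$, $a\in Y$, set

$$U_a(y,z)=d(y,Y)+\angle(\rho(y),a)+(1-\kappa)|z|-(z\mid\Gamma(a))+(|z|-1)^+,$$

$$U(y,z)=\min_{a\in Y}U_a(y,z).$$

These functions are locally $5$-Lipschitz. For $z\ne0$ write $\zeta=z/|z|$. The third and fourth terms of $U_a$ then add up to $|z|\psi(a)$, where

$$\psi(a)=\tfrac12|\zeta-\Gamma(a)|^2-\kappa\ge-\kappa.$$

The sum of the last three terms is thus at least $-\kappa$, and at least $1-2\kappa$ if $|z|\ge2$. Hence $U\ge-\kappa$, and

$$U_a(y,z)\le2\kappa\quad\Longrightarrow\quad d(y,Y)+\angle(\rho(y),a)\le3\kappa\ \text{ and }\ |z|<2. \tag{6}$$

A *minimizer* at $(y,z)$ is a point $a$ with $U_a(y,z)=U(y,z)$. When $z\neq0$, we call it *close* if $|\zeta-\Gamma(a)|\le\frac16$. The other minimizers satisfy $\psi(a)>\frac1{72}-\kappa$.

**2.1. Lemma.** *If $y\in Y$, $z\ne0$ and $U(y,z)\le2\kappa$, there is at most one close minimizer.*

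*Proof.* Suppose $a_0\ne a_1$ are close minimizers, and let $a(t)$ be the shortest geodesic between them, with unit angular speed. By (6) both lie within $3\kappa$ of $y$. The distance to a point of a sphere is convex on the open hemisphere about that point, so $\angle(y,a(t))$ is convex in $t$.

Let $\gamma(t)=\Gamma(a(t))$ and $m=2N$. By (5), $|\gamma(t)-\Gamma(a_0)|$ increases with $t$. It is therefore at most $\frac13$, and $|\zeta-\gamma(t)|\le\frac12$. Differentiating $(\gamma(t)\mid\gamma(s))=\cos^m(t-s)$ gives

$$(\gamma\mid\gamma'')=-m,\qquad|\gamma''|^2=3m^2-2m.$$

Consequently

$$\frac{d^2}{dt^2}\psi(a(t))=m-(\zeta-\gamma\mid\gamma'')\ge m-\frac{\sqrt3}{2}m>0.$$

So $U_{a(t)}(y,z)$ is strictly convex in $t$, and cannot be minimal at both ends. ∎

**2.2. Lemma.** *If $|U(y,z)|\le\kappa/2$, there is $v\in M\times Z$ with $|v|\le2$ and $U^\circ((y,z);v)\le-\kappa/2$.*

*Proof.* Given $v$, call the *rate* of $a\in Y$ the upper limit of $t^{-1}(U_{a'}(\xi+tv)-U_{a'}(\xi))$ as $a'\to a$, $\xi\to(y,z)$ and $t\to0_+$. Since $Y$ is compact, minimizers at $\xi$ accumulate at minimizers at $(y,z)$. It suffices to make the rates of the latter at most $-\kappa/2$.

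If $y\notin Y$, move $y$ towards $\rho(y)$ at unit speed and keep $z$ fixed. Every rate is $-1$. So suppose $y\in Y$.

(i) Suppose $|z|>1$, or $z\ne0$ and no minimizer is close. Take $v=(0,-\zeta)$. The rates of the minimizers are at most $\kappa-1$ in the first case and $\kappa-\frac1{72}$ in the second.

(ii) Suppose $0<|z|\le1$ and there is a close minimizer $a_0\ne y$. Take $v=(\dot y,-\zeta)$, where $\dot y$ is tangent to $Y$, points towards $a_0$, and has angular speed $2\kappa$. The rate of $a_0$ is at most $-2\kappa-\psi(a_0)\le-\kappa$. By Lemma 2.1 no other minimizer $a$ is close, so its rate is at most
$$2\kappa-\psi(a)\le3\kappa-\tfrac1{72}\le-\kappa.$$

(iii) In the remaining case $|z|\le1$, and either $z=0$ or $y$ is the close minimizer. Then $y$ is the only minimizer. This is clear for $z=0$; otherwise a minimizer which is not close would have both a larger angle and a larger value of $\psi$.

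If $|z|<1$, take $v=(0,\Gamma(y))$. The rate is at most $(1-\kappa)-1=-\kappa$.

If $|z|=1$, then $\psi(y)=U(y,z)\ge-\kappa/2$, so $\alpha=(\zeta\mid\Gamma(y))$ lies in $[0,1-\kappa/2]$. Take $v=(0,\Gamma(y)-\alpha\zeta)$. Its second component is orthogonal to $z$, and the rate is $-(1-\alpha^2)\le-\kappa/2$. ∎

Let $F$ be a Hilbert space containing $M\times Z$ as a subspace. Write its points as $x=(y,z,x')$ with $x'\perp M\times Z$, and identify $Y_N$ with $Y_N\times\{0\}\times\{0\}$. Put $\rho(x)=\rho(y)$ where this is defined.

**2.3. Proposition.** *There are an absolute constant $L\ge1$ and, for each $N$, a $C^\infty$ function $u_N:F\to\mathbb R$ with the following properties.*

(a) *$\{u_N\le1\}\subset B(0,3)$, $|\nabla u_N|\le L$ on $B(0,4)$, and $|\nabla u_N|\ge1$ wherever $|u_N|\le1$.*

(b) *$|u_N|\le1/N$ on $Y_N$, and $\rho$ is a continuous retraction of $\{u_N\le1\}$ onto $Y_N$.*

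(c) *For each $\delta>0$ and each integer $q$ there is $N_0$ such that the following holds for $N\ge N_0$. If $A\subset\{u_N<-\delta\}$ is covered by $q$ open balls of radius $\delta/256$, then $\rho:A\to Y_N$ lifts to a continuous mapping $A\to S^N$.*

*Proof.* By (6), the function $\bar U=\min(U,2\kappa)$, extended by $2\kappa$, is $5$-Lipschitz on $M\times Z$. The set $\{|\bar U|\le\kappa/2\}$ is compact. By Lemma 2.2, each of its points has a neighborhood on which the derivative of $\bar U$, along some fixed vector of norm at most $2$, is almost everywhere at most $-\kappa/4$.

Convolution with a nonnegative mollifier of small enough radius thus gives a smooth $5$-Lipschitz function $\tilde U\ge-\kappa$ with

$$|\tilde U-\bar U|\le\frac\kappa{8N},\qquad|\nabla\tilde U|\ge\frac\kappa8\quad\text{on }\{|\bar U|\le\kappa/2\}.$$

Set
$$u_N(x)=\frac8\kappa\big(\tilde U(y,z)+|x'|^2\big).$$

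If $u_N(x)\le1$, then $\bar U(y,z)\le\kappa/4$ and $|x'|^2\le2\kappa$. By (6), $|x|<3$ and $\rho(x)$ is defined. Since $U=0$ on $Y_N$, we obtain (b).

The upper bound on the gradient is clear. Suppose $|u_N(x)|\le1$. If $|x'|^2\ge\kappa/8$, the gradient in $x'$ has norm at least $1$. Otherwise $|\bar U(y,z)|\le\kappa/2$, and the gradient in $(y,z)$ has norm at least $1$. This proves (a).

For (c), take $N\ge2/\delta$, and choose a minimizer $a(x)$ for each $x\in A$. As $U(y,z)<-\kappa\delta/16$, we have $|z|\psi(a(x))<-\kappa\delta/16$. Together with (6), this gives

$$|z|>\delta/16,\qquad|\zeta-\Gamma(a(x))|<\sqrt{2\kappa},\qquad\angle(\rho(x),a(x))\le3\kappa.$$

If $x_1,x_2\in A$ lie in the same ball, then $|\zeta_1-\zeta_2|\le\frac14$, whence $|\Gamma(a(x_1))-\Gamma(a(x_2))|\le\frac12$. By (5),

$$\angle(a(x_1),a(x_2))\le\theta_N:=\arccos\big((7/8)^{1/(2N)}\big),$$

and $\theta_N\to0$.

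Consider the equivalence relation on $A$ generated by lying in the same ball. Its classes are open in $A$, and two points of a class are linked in at most $q$ steps. On the class of $x_0$ we thus have, for large $N$,
$$\angle(\rho(x),a(x_0))\le3\kappa+q\theta_N<\pi/2.$$
Fix a unit vector over $a(x_0)$. Lift $\rho(x)$ to the unit vector having positive inner product with it. This lift is continuous on each class, hence on $A$. ∎

## 3. The Obstruction to Uniformly Smooth Approximation

We first pass from $u_N$ to a function without any critical point. Near the origin of the plane, the mapping $(p,w)\mapsto(w+p^2,-p)$ is a shear followed by a rotation. Each of these is the time-one map of a vector field vanishing at $0$. Cutting off the two fields, we get a diffeomorphism with compact support in the open unit disc which agrees with that mapping near $0$.

Its first component $\Phi$ equals $p$ outside the disc, satisfies $\inf|\nabla\Phi|>0$, and for some $b\in\,]0,1[$

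$$\Phi(p,w)=w+p^2\qquad\text{when }|p|,|w|\le b.$$

On $\mathbb R\times F$ put
$$P_N(p,x)=\Phi(p,u_N(x)).$$
By Proposition 2.3(a), $P_N=p$ outside $[-1,1]\times B(0,3)$, and $c\le|\nabla P_N|\le C$ with absolute constants $c,C>0$.

**3.1. Lemma.** *Let $\delta=b^2/20$. For each $\sigma>0$ and each modulus of continuity $\omega$ there is $N_1$ with the following property. Let $N\ge N_1$, and let $g$ be a differentiable function on the ball $B(0,4)$ of $\mathbb R\times F$ such that $|g-P_N|\le\delta$ and $\nabla g$ has modulus $\omega$. Then $|\nabla g|<\sigma$ at some point of this ball.*

*Proof.* Suppose $|\nabla g|\ge\sigma$ on the ball. For $\xi=(p,x)$ write $u(\xi)=u_N(x)$ and $\rho(\xi)=\rho(x)$. Set

$$D=\{|p|\le b,\ |u|\le b\}\subset B(0,4),\qquad D'=\{\xi\in D:g(\xi)\le2\delta\}.$$

On $D$ we have $|g-u-p^2|\le\delta$.

Choose $h\in\,]0,b/(2L)]$ with $\omega(h)\le\sigma/2$. Let $\chi:\mathbb R\to[0,1]$ be a fixed Lipschitz function equal to $0$ on $]-\infty,-2\delta]$ and to $1$ on $[-\delta,\infty[$. Define a descent step on $D'$ by

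$$T\xi=\xi-h\,\chi(u(\xi))\,\frac{\nabla g(\xi)}{|\nabla g(\xi)|}.$$

If $T\xi\ne\xi$, then $u>-2\delta$ and $u+p^2\le3\delta$ at $\xi$. Hence $|p|\le b/2$ and $|u|\le b/2$ there. The segment $[\xi,T\xi]$ therefore lies in $D$, and

$$g(T\xi)\le g(\xi)-\tfrac12h\sigma\,\chi(u(\xi)). \tag{7}$$

So $T$ maps $D'$ into itself and is homotopic in $D$ to the inclusion. It has a modulus of continuity depending only on $\sigma$ and $\omega$.

Fix an integer $n$ with $n-1>8\delta/(h\sigma)$. It does not depend on $N$. For $N\ge\max(n,1/\delta)$, regard $Y_n$ as a subset of $\{0\}\times Y_N$. It lies in $D'$ by Proposition 2.3(b). We claim that the open sets

$$A_k=\{a\in Y_n:u(T^ka)<-\delta\},\qquad0\le k\le n-1,$$

cover $Y_n$. Indeed, if $a$ belongs to none of them, (7) gives $g(T^{n-1}a)<-2\delta$. This contradicts $g\ge u-\delta\ge-2\delta$ at that point.

The space $Y_n$ is compact, and the mappings $T^k$ have moduli independent of $N$ and $g$. So each $T^k(Y_n)$ is covered by $q$ balls of radius $\delta/256$, with $q$ independent of $N$ and $g$. For large $N$, Proposition 2.3(c) shows that $\rho\circ T^k:A_k\to Y_N$ lifts to $S^N$.

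This mapping is homotopic to the inclusion of $A_k$ in $Y_N$, which therefore lifts too. We obtain continuous sections $s_k:A_k\to S^n$ of the covering $S^n\to Y_n$.

Let $(\beta_k)$ be a partition of unity subordinate to $(A_k)$. The mapping

$$S^n\to\mathbb R^n,\qquad e\mapsto\Big(\beta_k(e\otimes e)\,\big(e\mid s_k(e\otimes e)\big)\Big)_{0\le k\le n-1},$$

where the $k$th component is $0$ off $A_k$, is continuous, odd and nowhere zero. This contradicts the Borsuk–Ulam theorem. ∎

**3.2. Theorem.** *There are absolute constants $c,C,\delta_0>0$ with the following property. For every infinite dimensional Hilbert space $E$ and every unit vector $e\in E$ there is a $C^\infty$ function $P:E\to\mathbb R$ such that*

(a) *$P=(e\mid\cdot)$ outside $B(0,1)$, and $c\le|\nabla P|\le C$ on $E$;*

(b) *every function $g$ which is uniformly smooth on $B(0,1)$ and satisfies $|g-P|\le\delta_0$ there violates* (C) *in $B(0,1)$.*

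*Proof.* Write $E=\mathbb R\times F$ with $F=e^\perp$. Being infinite dimensional, $F$ carries all the functions $u_N$. Take an orthonormal sequence $(e_N)$ in $F$. The balls $B_N=B((0,10e_N),4)$ lie in $B(0,14)$, at mutual distances greater than $6$.

Let $\tilde P(p,x)=P_N(p,x-10e_N)$ on $B_N$, and $\tilde P(p,x)=p$ elsewhere. This function is $C^\infty$ and $c\le|\nabla\tilde P|\le C$.

If $g$ is uniformly smooth on $B(0,15)$ and $|g-\tilde P|\le\delta$ there, Lemma 3.1 gives $\inf_{B_N}|\nabla g|\to0$. So there are $\xi_N\in B_N$ with $\nabla g(\xi_N)\to0$, and they have no cluster point. It remains to set $P(\xi)=\tilde P(15\xi)/15$ and $\delta_0=\delta/15$. ∎

Since (b) is local, it can be transplanted.

**3.3. Theorem.** *Let $f$ be of class $C^k$, $1\le k\le\infty$, on an open subset of $E$, and let $m=|\nabla f(x_0)|>0$. For every small enough $r>0$ there is a function $\tilde f$ of class $C^k$ on the same set such that*

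(a) *$\tilde f=f$ outside $B(x_0,r)$, and $|\tilde f-f|\le(C+1)mr$;*

(b) *$\frac12cm\le|\nabla\tilde f|\le2Cm$ on $B(x_0,2r)$;*

(c) *every function $g$ which is uniformly smooth on $B(x_0,r)$ and satisfies $|g-\tilde f|\le\frac12\delta_0mr$ there violates* (C) *in that ball.*

*In particular $\tilde f$ has the same critical points as $f$, and satisfies* (C) *if $f$ does.*

*Proof.* Let $e=\nabla f(x_0)/m$ and $W=P-(e\mid\cdot)$. Take $r$ so small that $B(x_0,2r)$ lies in the domain and $|\nabla f-me|\le\frac12m\min(1,c,\delta_0)$ on it. Set

$$\tilde f(x)=f(x)+mr\,W\big((x-x_0)/r\big).$$

Then (a) and (b) follow from Theorem 3.2(a). For $|\xi|<1$, the quantity $(\tilde f(x_0+r\xi)-f(x_0))/(mr)$ differs from $P(\xi)$ by at most $\delta_0/2$. Theorem 3.2(b) therefore applies to $(g(x_0+r\xi)-f(x_0))/(mr)$, which gives (c). ∎

Let $\mathcal P^k$ be the set of $C^k$ functions on $E$ which satisfy (C), with the topology of uniform convergence on $E$. Call a function *regularizable* if it is the limit, uniformly on bounded sets, of functions which satisfy (C) and are uniformly smooth on bounded sets.

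**3.4. Corollary.** *For $1\le k\le\infty$, the regularizable members of $\mathcal P^k$ form a nowhere dense subset of $\mathcal P^k$. The same is true within the set of Lipschitz members of $\mathcal P^k$.*

*Proof.* Constants do not satisfy (C), so each $f\in\mathcal P^k$ has a regular point. Theorem 3.3 gives $\tilde f\in\mathcal P^k$ arbitrarily near $f$, and Lipschitz if $f$ is. No function within $\frac14\delta_0mr$ of $\tilde f$ is regularizable. ∎

**3.5. Corollary.** *In Theorem 3.3, suppose $f$ is defined on $E$ and has at most quadratic growth. Then $\tilde f_{\lambda,\mu}$ violates* (C) *in $B(x_0,r)$ for all small $\lambda$ and all $\mu\in\,]0,\lambda[$.*

*Proof.* The function $\tilde f$ is quadratically minorized and is Lipschitz on $B(x_0,2r)$. Hence $\tilde f_\lambda\to\tilde f$ uniformly on $B(x_0,r)$. By Lemma 1.1, $\tilde f_{\lambda,\mu}$ is uniformly smooth and lies between $\tilde f_\lambda$ and $\tilde f$. ∎

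**3.6. Remark.** One may take $F=M\times Z$ in Lemma 3.1. Thus, in Euclidean spaces of large dimension, every $\delta$-approximation of $P_N$ whose gradient has a modulus independent of the dimension has almost stationary points, although $|\nabla P_N|\ge c$. Kornowski and Shamir [14] proved related limitations on what efficient algorithms can achieve. The present limitation concerns existence.

**3.7. Remark.** Uniformly smooth regularizations also exist in superreflexive spaces [6]. Theorem 3.2 holds in each infinite dimensional such space, with a linear functional of norm one in place of $(e\mid\cdot)$, with $P$ of class $C^1$, and with constants depending on the space. Apart from constants and radii, three changes are needed.

First, take for $M\times Z$ uniformly complemented, uniformly Euclidean subspaces of $F$, which exist by [12, 19]. Second, use an equivalent Fréchet smooth norm in the term $|x'|^2$, and a bounded separated sequence in place of $(e_N)$. Third, replace $\nabla g/|\nabla g|$ by the vector norming $g'$ for an equivalent uniformly convex norm [11]. That vector depends uniformly continuously on $g'$ where $\|g'\|\ge\sigma$.

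## 4. Preservation under a Uniform Condition

Let $f$ be Lipschitz on bounded subsets of $E$, and let $K=\{x:0\in\partial f(x)\}$ be its critical set. Put $A_k=\{x:d(x,K)\ge1/k\}$, with $A_k=E$ if $K$ is empty. We consider the following uniform version of (C):

(U) $K$ is compact, and there are $c_1\ge c_2\ge\dots>0$ such that for each $k$ and each bounded set $B$ one can find $r>0$ with $d(0,\partial_rf(x))\ge c_k$ for all $x\in A_k\cap B$.

If $f$ is uniformly smooth on bounded sets, (C) implies (U). Indeed (C) makes $K$ compact and $\inf_{A_k}|\nabla f|$ positive, while the diameter of $\partial_rf(x)$ tends to $0$ with $r$, uniformly on bounded sets. In particular the next result applies to the function of Theorem 1.2.

**4.1. Theorem.** *Let $f$ be Lipschitz on bounded sets and satisfy* (U). *Suppose $f(K)$ has empty interior. For each $\varepsilon>0$ there is a function $g$ with $|g-f|\le\varepsilon$ on $E$, whose gradient is Lipschitz on bounded sets, which satisfies* (C) *and has critical set exactly $K$.*

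*Proof.* Two sets at positive distance can be separated by a function $E\to[0,1]$ with bounded Lipschitz gradient, equal to $1$ on the first and $0$ on the second. To get one, regularize a distance function by Lemma 1.1 and compose with a scalar function. We call such a function a cutoff.

We first regularize away from $K$. Let $B_i=\{x\in A_i:|x|\le i\}$, and let $\theta_i$ be a cutoff equal to $1$ on $B_i$ and $0$ off $B_{i+1}$. With $\theta_0=0$, the functions $\varphi_i=\theta_i-\theta_{i-1}$ form a partition of unity on $E\setminus K$. Only finitely many of them are nonzero on each $B_l$.

By (U), choose $r_i\in\,]0,1]$ such that $d(0,\partial_{r_i}f)\ge c_k$ on $A_k\cap B_{i+1}$ for all $k\le i+1$. Choose $\varepsilon_i\in\,]0,\varepsilon/(2i)]$ with $\varepsilon_i\sup|\nabla\varphi_i|\le2^{-i-1}c_{i+1}$. Apply Lemma 1.1 to a Lipschitz extension of the restriction of $f$ to $B(0,i+3)$. This gives $h_i$, with Lipschitz gradient, such that

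$$|h_i(x)-f(x)|\le\varepsilon_i,\qquad\nabla h_i(x)\in\partial_{r_i}f(x)\qquad(x\in B_{i+1}).$$

Let $h=\sum\varphi_ih_i$ on $E\setminus K$ and $h=f$ on $K$. Then $h$ is continuous, $|h-f|\le\varepsilon/2$, and $\nabla h$ is Lipschitz on each $B_l$. Off $K$,

$$\nabla h=\sum\varphi_i\nabla h_i+\sum(h_i-f)\nabla\varphi_i.$$

Given $x\notin K$, let $k$ be the least integer with $x\in A_k$. Every index $i$ contributing at $x$ has $x\in B_{i+1}$, so $k\le i+1$. The first sum belongs to the largest of the corresponding convex sets $\partial_{r_i}f(x)$, and thus has norm at least $c_k$. The second has norm at most $c_k/2$. Therefore

$$|\nabla h|\ge c_k/2\quad\text{on }A_k. \tag{8}$$

Next we flatten $h$ near $K$. Let $\chi_k$ be a cutoff equal to $1$ on $A_k$ and $0$ off $A_{k+1}$. Take $t_k\in\,]0,\varepsilon]$ with $t_k\sup|\nabla\chi_k|\le c_{k+1}/4$.

As $f(K)$ is compact with empty interior, there is a smooth nondecreasing $\psi_k:\mathbb R\to\mathbb R$ with $|\psi_k(s)-s|\le t_k/2$ and $\psi_k'=0$ near $f(K)$. It suffices to smooth a fine staircase whose jumps avoid $f(K)$. Set

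$$g_k(x)=\frac1{2t_k}\int_{-t_k}^{t_k}\psi_k\big(h(x)+t\chi_k(x)\big)\,dt.$$

Then $|g_k-h|\le\varepsilon/2$. The function $g_k$ is locally constant on a neighborhood of the compact set $K$, so $\nabla g_k$ is Lipschitz on bounded sets.

By (8), $t_k|\nabla\chi_k|\le\frac12|\nabla h|$ off $K$. Hence

$$(\nabla g_k\mid\nabla h)\ge\tfrac12|\nabla h|^2\,\frac1{2t_k}\int_{-t_k}^{t_k}\psi_k'(h+t\chi_k)\,dt\ge0.$$

On $A_k$ the mean on the right equals $(\psi_k(h+t_k)-\psi_k(h-t_k))/(2t_k)$, which is at least $\frac12$.

Finally we add these functions, as in Conley's construction of Lyapunov functions [8]. Let $g=\sum a_kg_k$, where $a_k>0$, $\sum a_k=1$, and the $a_k$ decrease so fast that $\sum a_k\nabla g_k$ converges in the Lipschitz norm on each ball. Then $|g-f|\le\varepsilon$, $\nabla g=0$ on $K$, and $|\nabla g|\ge a_kc_k/8$ on $A_k$. So the critical set of $g$ is $K$. A sequence along which $\nabla g\to0$ eventually leaves each $A_k$, and therefore has a cluster point in $K$. ∎

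**4.2. Example.** The assumption on $f(K)$ cannot be dropped. Whitney [21] constructed a $C^1$ function $w$ on $\mathbb R^2$ which is not constant on an arc of critical points. We may take $w=|\cdot|^2$ outside a compact set. On $E=\mathbb R^2\times F$, the function $f(s,x)=w(s)+|x|^2$ is uniformly smooth and satisfies (C).

Suppose $\nabla g$ is locally Lipschitz and vanishes on the arc. By Bates [4], the critical values of the restriction of $g$ to $\mathbb R^2$ form a null set. So $g$ is constant on the arc, and such functions cannot approximate $f$. We do not know whether the assumption can be dropped when the critical set is allowed to change.
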